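# Population Control meets a Change of Sign: Escaping Plateaus without Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Cauwet and Teytaud that test-based population size adaptation (TBPSA) leaves a bounded plateau with probability one. Their argument uses four lemmas, a population that doubles at each generation, and Doob's convergence theorem. We give a short proof that needs none of these: it reverses the signs of the step-size mutations and multiplies the two resulting jump lengths. It applies to every fitness-based rule for the population size, including a constant population. We also shorten the proof of their negative result on local minima, and examine unbounded plateaus.

## 1 Introduction

### 1.1 Population control

An evolution strategy with population control enlarges its population when a statistical test detects no progress. Hellwig and Beyer [6] designed this mechanism for noisy objective functions, and TBPSA is its variant in Nevergrad [7].

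### 1.2 Plateaus and local minima

Cauwet and Teytaud [1] analyzed TBPSA without noise. Their main theorem [1, Theorem 2.11] says that it almost surely leaves a set $S$ on which the objective function is constant. A companion result [1, Theorem 2.5] says that a run whose step-size decays exponentially remains trapped. We reprove the companion result as Theorem 2.2 and the main one as Theorem 2.3.

The printed statement of [1, Theorem 2.11] does not mention that $S$ is bounded. Its proof needs this, since it uses a jump longer than the diameter of $S$, and the statement is false for $S=\mathbb R^d$. We therefore make the hypothesis explicit. Section 2.3 treats unbounded $S$.

### 1.3 Known results

**1.3.1 Escape from plateaus.** The only earlier proof we know is that of [1]. It shows that, under random selection, $\log\sigma_n$ has constant mean, where $\sigma_n$ is the step-size. If the population doubles at each generation and the selected fraction is bounded below, the variance is bounded too. Doob's theorem then gives $\sigma_n$ a positive limit, so that arbitrarily long jumps occur. A comparison between the true run and a run with random selection finishes the argument. The global analysis of the $(1+1)$-ES in [4] excludes plateaus by assumption.

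We keep two ideas from [1]: on a plateau only the tie-breaking selects, and one long jump suffices. We dispense with the analysis of the limit of $\sigma_n$.

**1.3.2 Unbiased step-sizes.** Hansen [5] explains self-adaptation through the bias of each operator on $\log\sigma_n$. Cases where $\log\sigma_n$ is an unbiased random walk appear there and in [2]. Combining symmetry with a zero-one law is a classical way to show that a symmetric random walk oscillates (see [3] for background). Our proof adapts that device to jump lengths. Its last step is the usual argument for Kolmogorov's zero-one law, written out in the case we need.

### 1.4 Optimization algorithms

Let $f:\mathbb R^d\to\mathbb R$ be measurable, and fix $x_1\in\mathbb R^d$ and $\sigma_1>0$. For $n,i\ge1$, take independent random variables

$$\xi_{n,i}\sim\mathcal N(0,1),\qquad z_{n,i}\sim\mathcal N(0,\mathrm{Id}_d),\qquad u_{n,i}\sim\mathcal U[0,1].$$

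Write $\omega_n$ for the collection of those with first index $n$. Generation $n$ is defined, for $1\le i\le\lambda_n$, by

$$\sigma_{n,i}=\sigma_n e^{\xi_{n,i}},\tag{1}$$

$$x_{n,i}=x_n+\sigma_{n,i}z_{n,i},\tag{2}$$

$$I_n=\text{indices of the $\mu_n$ best $f(x_{n,i})$, ties going to the smaller $u_{n,i}$},\tag{3}$$

$$\log\sigma_{n+1}=\frac1{\mu_n}\sum_{i\in I_n}\log\sigma_{n,i}.\tag{4}$$

This is the algorithm of [1, Section 2.2], with the $u_{n,i}$ implementing its random tie-breaking. Two choices are left free:

- The parent $x_{n+1}$ is any measurable function of the past.
- The sizes $1\le\mu_n\le\lambda_n$ are any measurable functions of $n$ and of the fitness values observed in earlier generations. This covers the TBPSA test, doubling at every generation, and constant sizes.

## 2 Can we do without martingales?

We consider three situations:

- Fast local convergence, where one convergent series shows that the run is trapped.
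- Bounded plateaus, where a change of sign shows that it escapes. This is the main proof, and it can be read on its own.
- Unbounded plateaus, where the answer depends on how the parent is updated.

### 2.1 A growing population does not compensate for a rapidly shrinking step-size

In this subsection only Eq. (2) is used, and the step-sizes may follow any rule.

**Definition 2.1** (from [1]). Let $H(K)$ be the event that $\|x_n\|\le K$ and $\sigma_{n,i}\le Ke^{-n/K}$ for all $n$ and all $i\le\lambda_n$. The algorithm is *locally convergent* on $f$ if $P(H(K))\to1$ as $K\to\infty$.

**Theorem 2.2** (local convergence confines all samples). *Suppose that the algorithm is locally convergent on $f$ and that $\lambda_n\le CM^n$ for constants $C,M>0$. For every $\epsilon>0$ there is $K'$ such that, with probability at least $1-\epsilon$, all the $x_{n,i}$ have norm at most $K'$.*

**Proof:** Fix $K$ and choose $p\ge1$ with $e^{p/K}>M$. The sum

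$$Z=\sum_n\ \sum_{i\le CM^n}\big(e^{-n/K}\|z_{n,i}\|\big)^p$$

has expectation at most $C\,\mathbb E\|z_{1,1}\|^p\sum_n(Me^{-p/K})^n<\infty$. On $H(K)$, Eq. (2) gives $X:=\sup_{n,i}\|x_{n,i}\|\le K+KZ^{1/p}$. Thus $P(X<\infty)\ge P(H(K))$ for every $K$, so $X$ is almost surely finite. Choose $K'$ with $P(X>K')\le\epsilon$. $\square$

### 2.2 Symmetric mutations are enough to leave a bounded plateau

**Theorem 2.3** (escape from plateaus). *Let $f$ be constant on a bounded set $S\subset\mathbb R^d$. Almost surely, the algorithm of Section 1.4 has $x_n\notin S$ or $x_{n,i}\notin S$ for some $n\ge1$ and $i\le\lambda_n$.*

**Proof:** Let $c$ be the value of $f$ on $S$, and let $E$ be the event that all parents and offspring lie in $S$.

*Step 1: the jumps on the plateau.* Let $m_n,\ell_n$ be the deterministic values that $\mu_n,\lambda_n$ take when all earlier fitness values equal $c$. Let $J_n$ be the set of indices of the $m_n$ smallest among $u_{n,1},\dots,u_{n,\ell_n}$. On the whole probability space, define

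$$g_n=\frac1{m_n}\sum_{i\in J_n}\xi_{n,i},\qquad R_n^\pm=e^{\pm(g_1+\dots+g_{n-1}+\xi_{n,1})}\,\|z_{n,1}\|.$$

On $E$ every comparison is a tie, so $I_n=J_n$ and $\sigma_{n+1}=\sigma_ne^{g_n}$. Hence $\|x_{n,1}-x_n\|=\sigma_1R_n^+$ on $E$, and

$$E\subset A:=\bigcap_kA_k,\qquad\text{where } A_k=\{\sigma_1R_n^+\le\operatorname{diam}S\ \text{ for all } n\le k\}.$$

*Step 2: the change of sign.* Let $B^\pm$ be the event that the sequence $(R_n^\pm)_n$ is bounded. Replacing every $\xi_{n,i}$ by $-\xi_{n,i}$ preserves the law of $(\omega_n)_n$ and exchanges $R^+$ and $R^-$. So $P(B^+)=P(B^-)$. The product

$$R_n^+R_n^-=\|z_{n,1}\|^2$$

is almost surely unbounded, because the $z_{n,1}$ are independent standard Gaussian vectors. So $P(B^+\cap B^-)=0$, and therefore $P(B^+)\le\frac12$.

*Step 3: from one half to zero.* For $n>k$, the variables $\omega_1,\dots,\omega_k$ enter $R_n^+$ only through the common factor $e^{g_1+\dots+g_k}$, which does not affect boundedness. Thus $B^+$ depends only on $\omega_{k+1},\omega_{k+2},\dots$, and is independent of $A_k$. As $A\subset A_k\cap B^+$, we get

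$$P(A)\le\tfrac12P(A_k).$$

Letting $k\to\infty$ gives $P(A)\le\frac12P(A)$. So $A$ has probability zero, and it contains $E$. $\square$

Remarks:

- Neither population growth nor a lower bound on $\mu_n/\lambda_n$ was used.
- The proof is unchanged if the common law of the $\xi_{n,i}$ is any symmetric law, and that of the $z_{n,i}$ is any law with unbounded support. No moment is needed.
- Conditionally on its first $k$ generations, the rest of a run is again of the form in Section 1.4. The theorem therefore applies to a plateau reached at any time: almost surely, infinitely many generations contain a point outside $S$.

### 2.3 On an unbounded plateau the parent update matters

With an arbitrary parent update, Theorem 2.3 fails even for a half-space. With the averaging used by TBPSA and a growing population, it extends to every plateau whose complement has positive measure. We keep the notation $E,m_n,\ell_n,J_n,g_n$ of the previous proof.

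**Proposition 2.4.** *Let $f$ be constant on a Borel set $S$.*

*(a) If $S$ is the half-space where the first coordinate is nonnegative, then some deterministic sequence of parents gives $P(E)\ge\frac12$.*

*(b) Suppose that $x_{n+1}$ is the average of the $x_{n,i}$ over $i\in I_n$, and that $\sum_nm_n^{-1/2}<\infty$. If $\mathbb R^d\setminus S$ has positive Lebesgue measure, then $P(E)=0$.*

The series in (b) converges if, on the plateau, $\mu_n$ doubles at regular intervals. If $\mathbb R^d\setminus S$ has measure zero, then almost surely no offspring falls in it.

**Proof of (a):** The random variable

$$Y_n=\sigma_1e^{g_1+\dots+g_{n-1}}\max_{i\le\ell_n}e^{\xi_{n,i}}\|z_{n,i}\|$$

is finite and does not depend on the parents. Choose $a_n>0$ with $P(Y_n>a_n)\le2^{-n-1}$, and set $x_n=(a_n,0,\dots,0)$. With probability at least $\frac12$, we have $Y_n\le a_n$ for all $n$. On this event $E$ holds by induction: if the earlier generations lie in $S$, then the offspring of generation $n$ are within distance $Y_n\le a_n$ of $x_n$, so they lie in $S$ too. $\square$

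**Proof of (b):** Put $h_n=\frac1{m_n}\sum_{i\in J_n}e^{\xi_{n,i}}z_{n,i}$. Since $J_n$ is independent of the mutations, $\mathbb Eg_n^2=1/m_n$ and $\mathbb E\|h_n\|^2=e^2d/m_n$. By the Cauchy–Schwarz inequality, $\sum_n(|g_n|+\|h_n\|)$ has finite expectation. On $E$ we have

$$\sigma_{n+1}=\sigma_ne^{g_n},\qquad x_{n+1}=x_n+\sigma_nh_n.$$

So, almost surely on $E$, the pair $(x_n,\sigma_n)$ converges in $\mathbb R^d\times(0,\infty)$.

Let $q(x,\sigma)=P(x+\sigma e^{\xi_{1,1}}z_{1,1}\notin S)$. This is the integral over $\mathbb R^d\setminus S$ of a mixture of Gaussian densities. It is therefore positive, and lower semicontinuous by Fatou's lemma. Hence $\sum_nq(x_n,\sigma_n)=\infty$ almost surely on $E$.

Let $E_n\supset E$ be the event that all offspring before generation $n$ lie in $S$. The events $E_n\cap\{x_{n,1}\notin S\}$ are disjoint, so

$$\mathbb E\Big[\mathbf 1_E\sum_nq(x_n,\sigma_n)\Big]\le\sum_n\mathbb E\big[\mathbf 1_{E_n}q(x_n,\sigma_n)\big]=\sum_nP\big(E_n\cap\{x_{n,1}\notin S\}\big)\le1.$$

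This forces $P(E)=0$. $\square$

## 3 Conclusion

Escape from a bounded plateau follows from the symmetry of the mutations of $\log\sigma$ and the unboundedness of Gaussian samples. The population need not grow and the step-size need not converge. Population growth enters only in Proposition 2.4(b), where it stabilizes the sampling distribution and gives escape from unbounded plateaus.

### Further work

Theorem 2.3 gives no bound on the time to escape. It would be useful to compare population rules by the number of evaluations they spend on a plateau, and to find the weakest growth condition under which Proposition 2.4(b) holds.
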